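# HYPERBOLIC RELAXATIONS OF SPARSE REGRESSION AND STEINER SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperbolic polynomial whose cone contains the $k$-locally positive semidefinite $n\times n$ matrices gives an upper bound on the $k$-sparse least squares loss. Shu studied such bounds in degree $k$. We ask what can be gained from polynomials of arbitrary degree, fixed before the data are seen and used without auxiliary variables. If the bound certifies a fixed positive fraction of the variance whenever $j\le k$ features fit the data exactly, then the degree is at least $k\binom nj/\binom kj$. For $j\ge2$, the polynomials attaining this value are, up to scaling, exactly the products of principal minors indexed by a Steiner system $S(j,k,n)$. For fixed $j$ and $k$ the value is asymptotically optimal. We also show that the same degree is needed, up to a constant factor, to beat the best $j-1$ features on a fixed instance hidden at random among irrelevant features.

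## 1. Introduction

Sparse linear regression asks for the best least squares fit that uses only a few columns of a data matrix. For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, its value is
$$\ell_k(A,b)=\min\{\|Ax-b\|^2:\|x\|_0\le k\}.$$
We call $\|b\|^2-\ell_k(A,b)$ the variance explained by $k$ features.

Shu [19, 20] bounds $\ell_k$ using hyperbolic polynomials. Let $S^n_k$ be the cone of $k$-locally positive semidefinite (PSD) matrices, that is, symmetric $n\times n$ matrices whose $k\times k$ principal submatrices $X|_S$ are all PSD. We call a polynomial $p$ on symmetric matrices a *$k$-relaxation* if it is hyperbolic with respect to $I$ and its hyperbolicity cone $\Lambda(p)$ contains $S^n_k$. Every $k$-relaxation gives a bound
$$\ell_k(A,b)\le\eta_p(A,b):=\max\{\|b\|^2-y:\ y\ge0,\ \ yA^\intercal A-A^\intercal bb^\intercal A\in\Lambda(p)\}.$$

In [19], $p$ is a nonnegative combination of $k\times k$ principal minors, and $\eta_p$ is the expected loss under a determinantal point process. The definition allows much more, including products of these polynomials and polynomials with no determinantal structure. It is natural to hope that a good choice of moderate degree gives a real guarantee. The degree is the parameter of the barrier $-\log p$, and it is the matrix size when $p$ comes from a linear matrix inequality.

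We ask for a very weak guarantee. For $1\le j\le k$, call a $k$-relaxation *$j$-informative* if there is some $\alpha>0$ such that
$$\ell_j(A,b)=0\quad\Longrightarrow\quad\eta_p(A,b)\le(1-\alpha)\|b\|^2 .$$
Here $\alpha$ may depend on $n$ and $p$, and $k$ may be much larger than $j$.

Brute force provides examples. A *covering design* is a family $\mathcal B$ of $k$-subsets of $[n]$ such that every $j$-subset lies in at least one member. It is a *Steiner system* $S(j,k,n)$ if every $j$-subset lies in exactly one. For a covering design, the polynomial
$$p_{\mathcal B}(X)=\prod_{B\in\mathcal B}\det(X|_B)$$
is $j$-informative. Its bound amounts to running least squares on each block.

Our main result, Theorem 3.5, is that every $j$-informative $k$-relaxation satisfies
$$\deg p\ \ge\ k\binom nj\Big/\binom kj,$$
and that for $j\ge2$ equality holds if and only if $p$ is a scalar multiple of $p_{\mathcal B}$ for a Steiner system $\mathcal B$. So brute force is the unique optimum whenever a Steiner system exists. For example, with $n=q^2+q+1$ features, a $2$-informative $(q+1)$-relaxation of degree $(q+1)n$ exists if and only if there is a projective plane of order $q$.

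That theorem uses arbitrarily ill-conditioned instances, but its order of magnitude does not depend on them. In Theorem 4.3 we hide a fixed, normalized instance with independent columns among irrelevant orthonormal features. The probability that $\eta_p$ beats $\ell_{j-1}$ by a fixed margin is then $O(\deg(p)\,k^{j-1}/n^j)$.

As a consequence, fix $s\ge1$, $\alpha\in(0,1]$ and $\kappa\ge1$, and let $s\le k\le n$. Suppose we want to certify a fraction $\alpha$ of the variance explained by $s$ features whenever $A^\intercal A$ has condition number at most $\kappa$. The least degree of a $k$-relaxation that does so is
$$\Theta\!\left(n^j/k^{j-1}\right),\qquad j=\left\lceil\frac{s\kappa\alpha}{1-\alpha+\kappa\alpha}\right\rceil .$$

These results concern the degree of a single polynomial in the entries of $X$. They do not cover auxiliary variables, or adaptive procedures such as the greedy algorithm of [19], and they are not bounds on evaluation time.

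The cone $S^n_k$, and the device of imposing only some of its constraints, are studied in [3]. Its hyperbolic relaxations were introduced in [4, 5]. The tightness of the basic degree $k$ relaxation at the level of eigenvalues is examined in [1, 4]. Lower bounds for semidefinite descriptions of related cones appear in [14, 21]. Arguments about matrices do not transfer directly to our setting, since a hyperbolic polynomial may have no power with a definite determinantal representation [6]. The degree of a hyperbolic polynomial can be bounded below using chains of faces [17], but that bound never exceeds the dimension $\binom{n+1}2$. For fixed $j$ and $k$, ours has order $n^j$.

Section 2 shows that being $j$-informative is equivalent to $S^n_k\subseteq\Lambda(p)\subseteq S^n_j$. Section 3 proves the degree bound and classifies the equality cases. Section 4 treats hidden and well-conditioned instances.

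## 2. Hyperbolic Relaxations

### 2.1. Hyperbolicity Cones.

A homogeneous polynomial $h$ of degree $d$ on a real vector space $V$ is *hyperbolic* with respect to $e$ if $h(e)\neq0$ and $t\mapsto h(te-x)$ is real rooted for every $x\in V$. The $d$ roots are the *$h$-eigenvalues* of $x$, and $\operatorname{tr}_h(x)$ is their sum. The cone $\Lambda(h)$ consists of the points with no negative eigenvalue.

We use the following standard facts [8, 15]. The cone $\Lambda(h)$ is closed and convex, and its boundary is $\Lambda(h)\cap\{h=0\}$. The polynomial $h$ is hyperbolic with respect to every interior point, so it has no zeros in $V+\mathrm i\operatorname{int}\Lambda(h)$. By Newton's identities, the sum of the $q$th powers of the eigenvalues is a form of degree $q$ in $x$. In particular, $\operatorname{tr}_h$ is linear.

**Lemma 2.1.** *Let $C$ be an open convex cone containing $e$. Suppose a nonzero real homogeneous polynomial $g$ is a locally uniform limit of polynomials with no zeros in $V+\mathrm iC$. Then $g$ is hyperbolic with respect to $e$, and $\overline C\subseteq\Lambda(g)$.*

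*Proof.* By Hurwitz's theorem, $g$ has no zeros in $V+\mathrm iC$. By homogeneity it has none in $C$. The polynomial $g(te-x)$ has no root in the upper half plane, so it is real rooted. If $x\in C$ and $t\ge0$, then $x+te\in C$, so all eigenvalues of $x$ are positive. □

The *localization* of $h$ at $x$ is the nonzero form $h_x$ defined by
$$h(x+\tau y)=\tau^mh_x(y)+O(\tau^{m+1}).$$
Its properties are due to Atiyah, Bott and Gårding [2]. We include the short proof.

**Lemma 2.2.** *The form $h_x$ is hyperbolic with respect to $e$, and $\Lambda(h)\subseteq\Lambda(h_x)$. Its degree $m$ is the multiplicity of $0$ as an eigenvalue of $x$. Moreover, $h_x(y+cx)=h_x(y)$ for all real $c$.*

*Proof.* Apply Lemma 2.1 to $y\mapsto\tau^{-m}h(x+\tau y)$ as $\tau\downarrow0$, with $C=\operatorname{int}\Lambda(h)$. This gives the first claim. Since $h_x(e)\ne0$, the polynomial $h(x+\tau e)$ vanishes to order exactly $m$ at $0$. The last claim follows from
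$$h(x+\tau(y+cx))=(1+c\tau)^d\,h\!\left(x+\tfrac{\tau}{1+c\tau}y\right).\qquad\square$$

The equality case will also use the Helton–Vinnikov theorem.

**Theorem 2.3** ([9, 11]). *Let $h$ be hyperbolic of degree $d$ with respect to $e$, with $h(e)=1$. For any $x,y\in V$, there are real symmetric $d\times d$ matrices $M,N$ such that $h(te+ax+by)=\det(tI+aM+bN)$ for all $t,a,b$.*

### 2.2. Informative Relaxations.

For $y\ge0$, the inequality $y\|Ax\|^2\ge\langle b,Ax\rangle^2$ holds for all $x$ supported on $S$ exactly when $y$ is at least the squared norm of the projection of $b$ onto the span of the columns in $S$. Hence
$$yA^\intercal A-A^\intercal bb^\intercal A\in S^n_k\iff y\ge\|b\|^2-\ell_k(A,b).\tag{2.1}$$
This is why $\eta_p\ge\ell_k$.

Let $p$ be a $k$-relaxation. If $X$ is PSD, then $X\in S^n_k$, and $tI-X\in S^n_k$ for both $t=\|X\|$ and $t=k\max_iX_{ii}$. Therefore
$$\text{the $p$-eigenvalues of a PSD matrix $X$ lie in }\big[0,\ \min(\|X\|,\ k\max_iX_{ii})\big].\tag{2.2}$$

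**Lemma 2.4.** *Let $x$ be a unit vector, and let $\rho\in[0,1]$ be the largest $p$-eigenvalue of $xx^\intercal$. For $\kappa\ge1$, put $A=I-(1-\kappa^{-1/2})xx^\intercal$ and $b=x$. Then $A^\intercal A$ has condition number at most $\kappa$, we have $\ell_j(A,b)=0$ for $j\ge\|x\|_0$, and*
$$1-\eta_p(A,b)=\psi_\kappa(\rho):=\frac{\rho}{\rho+\kappa(1-\rho)}.$$

*Proof.* We have $b=A(\sqrt\kappa\,x)$ and $A^\intercal A=I-(1-1/\kappa)xx^\intercal$, which gives the first two claims. Also
$$yA^\intercal A-A^\intercal bb^\intercal A=yI-\big(y(1-1/\kappa)+1/\kappa\big)xx^\intercal .$$
For $y\ge0$, this lies in $\Lambda(p)$ if and only if $y\ge\rho\,(y(1-1/\kappa)+1/\kappa)$, that is, $y\ge\psi_\kappa(\rho)$. □

**Lemma 2.5.** *If $x$ is a unit vector and $p(I-xx^\intercal)=0$, then $x^\intercal Xx\ge0$ for every $X\in\Lambda(p)$.*

*Proof.* The matrix $I-xx^\intercal$ is on the boundary of $\Lambda(p)$. So there is a symmetric $W\ne0$ with $\operatorname{tr}(WX)\ge0$ on $\Lambda(p)$ and $\operatorname{tr}(W(I-xx^\intercal))=0$. Since $\Lambda(p)$ contains the PSD cone, $W$ is PSD. It is therefore a positive multiple of $xx^\intercal$. □

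**Lemma 2.6.** *For a $k$-relaxation $p$ and $1\le j\le k$, the following are equivalent:*

1. *$p$ is $j$-informative;*
2. *$\Lambda(p)\subseteq S^n_j$;*
3. *$\eta_p(A,b)\le\ell_j(A,b)$ for all $A$ and $b$.*

*Proof.* Assume (1), and let $x$ be a unit vector with $\|x\|_0\le j$. Lemma 2.4 gives $\psi_\kappa(\rho)\ge\alpha$ for every $\kappa$, so $\rho=1$. Thus $p(I-xx^\intercal)=0$, and Lemma 2.5 gives (2). By (2.1), (2) implies (3). Finally, (3) implies (1) with $\alpha=1$. □

For a covering design, $\Lambda(p_{\mathcal B})=\{X:X|_B\succeq0\text{ for all }B\in\mathcal B\}$ lies between $S^n_k$ and $S^n_j$. So $p_{\mathcal B}$ is a $j$-informative $k$-relaxation of degree $k|\mathcal B|$.

## 3. Connections to Covering Designs

### 3.1. Hyperbolic Coverings.

Define $L(n,k,0)=1$ and
$$L(n,k,j)=\left\lceil\frac nk\,L(n-1,k-1,j-1)\right\rceil,\qquad\text{so that}\quad L(n,k,j)\ge\binom nj\Big/\binom kj .$$
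Schönheim [18] showed that a covering design has at least $L(n,k,j)$ blocks, by passing to the blocks through one point. We will run his induction on hyperbolic polynomials, with localization in place of that step.

**Definition 3.1.** Let $0\le j\le k\le n$. A *hyperbolic $(n,k,j)$-covering* consists of a polynomial $h$, hyperbolic with respect to $e\in V$, and points $P_1,\dots,P_n\in V$ such that, writing $Q_i=e-P_i$:

- (H1) $P_i,Q_i\in\Lambda(h)$ for every $i$;
- (H2) $ke-\sum_iP_i\in\Lambda(h)$;
- (H3) $h(\sum_{i\in J}Q_i)=0$ for every $J\in\binom{[n]}j$.

A covering design gives an example: take $V=\mathbb R^{\mathcal B}$, let $h$ be the product of the coordinates, and let $P_i$ indicate the blocks that contain $i$.

Let $m_i$ be the multiplicity of $1$ as an eigenvalue of $P_i$. By (H1) and (H2),
$$\sum_im_i\le\sum_i\operatorname{tr}_h(P_i)\le k\deg h.\tag{3.1}$$
The first inequality is an equality only if all eigenvalues of all $P_i$ are $0$ or $1$.

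**Lemma 3.2.** *Every hyperbolic $(n,k,j)$-covering has $\deg h\ge L(n,k,j)$. If $j\ge1$, then $h_{Q_i}$ and the points $(P_l)_{l\ne i}$ form a hyperbolic $(n-1,k-1,j-1)$-covering of degree $m_i$. In particular, $m_i\ge L(n-1,k-1,j-1)$.*

*Proof.* We first prove the claim about $h_{Q_i}$. Lemma 2.2 gives its degree and (H1). It also gives (H2), because
$$(k-1)e-\sum_{l\neq i}P_l=\Big(ke-\sum_lP_l\Big)-Q_i$$
and $h_{Q_i}$ is invariant under translation by $Q_i$.

For (H3), let $J$ be a $j$-set containing $i$. The point $\sum_{l\in J}Q_l$ is on the boundary of $\Lambda(h)$. A supporting functional at this point vanishes on each $Q_l$ with $l\in J$, so all their nonnegative combinations are on the boundary. Hence
$$h\Big(Q_i+\tau\sum_{l\in J\setminus i}Q_l\Big)=0\qquad\text{for all }\tau\ge0.$$
The coefficient of $\tau^{m_i}$ is $h_{Q_i}(\sum_{l\in J\setminus i}Q_l)$, so this vanishes.

We now induct on $j$. For $j=0$, (H3) says that $h(0)=0$, so $\deg h\ge1$. For $j\ge1$, induction gives $m_i\ge L(n-1,k-1,j-1)$, and (3.1) gives the bound on $\deg h$. □

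### 3.2. Extremal Coverings.

We next show that an extremal hyperbolic covering comes from a design. The idea is that the $P_i$ are forced to behave like commuting projections.

**Lemma 3.3.** *Let $j\ge2$ and $r=\binom{n-1}{j-1}/\binom{k-1}{j-1}$. Suppose that in a hyperbolic $(n,k,j)$-covering with $h(e)=1$, each $P_i$ has eigenvalue $1$ with multiplicity $r$, and all its other eigenvalues are $0$. Then there is a Steiner system $\mathcal B$ of type $S(j,k,n)$ such that*
$$h\Big(e-\sum_iu_iP_i\Big)=\prod_{B\in\mathcal B}\Big(1-\sum_{i\in B}u_i\Big).$$

*Proof.* Fix $i$. The covering given by $h_{Q_i}$ has degree $r$. By Lemma 3.2 applied to this covering, each $P_l$ with $l\neq i$ has $1$ as an $h_{Q_i}$-eigenvalue with multiplicity at least
$$\binom{n-2}{j-2}\Big/\binom{k-2}{j-2}=\frac{(k-1)r}{n-1}.$$
So equality holds throughout (3.1) for this covering, and all $h_{Q_i}$-eigenvalues of $P_l$ are $0$ or $1$.

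Let $d=\deg h$ and $x\in V$, and apply Theorem 2.3 to the pair $P_i,x$. After an orthogonal change of basis, the two matrices are
$$M=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad N=\begin{pmatrix}N_{11}&N_{12}\\N_{12}^\intercal&N_{22}\end{pmatrix}.$$
Expanding the determinants gives
$$\begin{aligned}h(Q_i+\tau(te-x))&=\tau^r\det(tI-N_{11})+O(\tau^{r+1}),\\ h(P_i+\tau(te-x))&=\tau^{d-r}\det(tI-N_{22})+O(\tau^{d-r+1}).\end{aligned}$$
Thus $h_{Q_i}(te-x)=\det(tI-N_{11})$ and $h_{P_i}(te-x)=\det(tI-N_{22})$. An empty determinant is $1$.

Let $\beta(x)$ be the sum of the squared $h$-eigenvalues of $x$, minus the corresponding sums for $h_{Q_i}$ and $h_{P_i}$. This is a quadratic form on $V$, and its definition does not involve the matrices. For each $x$, the representation above gives
$$\beta(x)=\operatorname{tr}N^2-\operatorname{tr}N_{11}^2-\operatorname{tr}N_{22}^2=2\|N_{12}\|_F^2\ge0.$$
Hence the zeros of $\beta$ form a linear subspace.

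If $x=P_l$ with $l\ne i$, then $N$ and $N_{11}$ are both orthogonal projections. The identity $N_{11}=N_{11}^2+N_{12}N_{12}^\intercal$ then forces $N_{12}=0$. Also, $\beta(P_i)=r-r-0=0$ by the translation invariance in Lemma 2.2. So $\beta$ vanishes on the span of $P_1,\dots,P_n$. For every $x$ in this span, $N$ is block diagonal, and
$$h(te-x)=h_{Q_i}(te-x)\,h_{P_i}(te-x).$$

Put $F(t,u)=h(te-\sum_lu_lP_l)$. For each $i$, we have written $F$ as a product of a polynomial annihilated by $\partial_{u_i}+\partial_t$ and a polynomial annihilated by $\partial_{u_i}$. If a nonzero polynomial is constant along a direction, so are its factors. Hence each irreducible factor $G$ of $F$ satisfies $(\partial_{u_i}+\epsilon_i\partial_t)G=0$ for all $i$, for some $\epsilon\in\{0,1\}^n$.

It follows that $G$ is a polynomial in $t-\sum_i\epsilon_iu_i$. Being homogeneous and irreducible, it is linear. Since $F(1,0)=1$,
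$$F(t,u)=\prod_{B}\Big(t-\sum_{i\in B}u_i\Big)$$
for a multiset of subsets $B\subseteq[n]$. Let $\mathcal B$ consist of the nonempty ones.

By (H2), each block has size at most $k$. By (H3), each $j$-set lies in a block. Each point lies in exactly $r$ blocks. Counting the $j$-sets through $i$,
$$\binom{n-1}{j-1}\le\sum_{B\ni i}\binom{|B|-1}{j-1}\le r\binom{k-1}{j-1}=\binom{n-1}{j-1}.$$
Equality in the first step says that every $j$-set is covered exactly once. Since $j\ge2$, equality in the second says that every block has size $k$. □

### 3.3. From Relaxations to Coverings.

Write $\vec1_S$ for the indicator vector of $S$, and $\vec1_i$ when $S=\{i\}$. Give the variable $X_{il}$ the weight $\vec1_i+\vec1_l$. Grouping monomials by total weight gives $p=\sum_ap_a$, where
$$p_a(\Delta X\Delta)=\Big(\prod_i\Delta_{ii}^{a_i}\Big)p_a(X)$$
for diagonal $\Delta$. The *weight polytope* of $p$ is $\operatorname{conv}\{a:p_a\neq0\}$.

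Passing to extremal parts is a familiar operation on stable polynomials [7]. It is useful here because both $S^n_k$ and $S^n_j$ are invariant under $X\mapsto\Delta X\Delta$.

**Lemma 3.4.** *Let $p$ be a $j$-informative $k$-relaxation, and let $a$ be a vertex of its weight polytope. Then $p_a(I)\ne0$, and $a=2\mu$ for an integer vector $\mu$. There is a hyperbolic $(n,k,j)$-covering in which $P_i$ has eigenvalue $1$ with multiplicity $\mu_i$, all its other eigenvalues are $0$, and*
$$h\Big(e-\sum_iv_i^2P_i\Big)=\frac{p_a(I-vv^\intercal)}{p_a(I)}\qquad\text{for all }v\in\mathbb R^n .$$

*Proof.* Choose $w$ so that $a$ is the unique maximizer of $\langle w,\cdot\rangle$ on the weight polytope. With $\Delta_\tau=\operatorname{diag}(\tau^{w_i})$,
$$p_a(X)=\lim_{\tau\to\infty}\tau^{-\langle w,a\rangle}p(\Delta_\tau X\Delta_\tau).$$
Lemma 2.1 with $C=\operatorname{int}S^n_k$ shows that $p_a$ is a $k$-relaxation. Put $g=p_a/p_a(I)$.

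Let $x$ be a unit vector with $\|x\|_0\le j$. The matrix $\Delta_\tau(I-xx^\intercal)\Delta_\tau$ is PSD and has a singular $j\times j$ principal submatrix. Since $\Lambda(p)\subseteq S^n_j$, it lies on the boundary of $\Lambda(p)$, so $p$ vanishes there. In the limit,
$$g(I-xx^\intercal)=0.\tag{3.2}$$

The polynomial $g(\operatorname{diag}(v)^2)=\prod_iv_i^{a_i}$ is even in each variable. So $a=2\mu$, and $\sum_i\mu_i=\deg p$. It follows that $g(I-vv^\intercal)$ is unchanged by sign changes of the $v_i$. Therefore
$$g(I-vv^\intercal)=R(v_1^2,\dots,v_n^2)$$
for a polynomial $R$ with $R(0)=1$. By (3.2), $R$ is not constant.

We claim that $\tau\mapsto R(\tau u)$ has only real roots for every $u\in\mathbb R^n$, whatever the signs of its entries. For positive $u$ and $\tau$, factor $\operatorname{diag}(\sqrt{u_i})$ out of both sides of $I-\tau\sqrt u\sqrt u^{\intercal}$ to obtain
$$R(\tau u)=\Big(\prod_iu_i^{\mu_i}\Big)\,g\big(\operatorname{diag}(1/u_i)-\tau\vec1\vec1^\intercal\big).$$
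This is an identity of rational functions, so it holds whenever all $u_i\ne0$. If we replace $\vec1\vec1^\intercal$ by the positive definite matrix $\vec1\vec1^\intercal+\delta I$, the right side becomes real rooted in $\tau$. Letting $\delta\downarrow0$ and using $R(0)=1$, Hurwitz's theorem proves the claim when all $u_i\neq0$. A second limit proves it for all $u$.

Let $d=\deg R$, and on $\mathbb R\times\mathbb R^n$ define
$$h(t,u)=t^dR(-u/t),\qquad e=(1,0),\qquad P_i=(0,\vec1_i).$$
The nonzero roots of $t\mapsto h(te-(0,u))$ are the reciprocals of the roots of $\tau\mapsto R(\tau u)$. So $h$ is hyperbolic with respect to $e$, and the identity in the statement holds. Scaling $v$ in that identity shows that the nonzero $h$-eigenvalues of $\sum_iv_i^2P_i$ are the nonzero $g$-eigenvalues of $vv^\intercal$, with multiplicity.

We apply this three times. For $v=\vec1_i$ we have $g(I-\tau vv^\intercal)=(1-\tau)^{\mu_i}$, which gives the eigenvalues of $P_i$ and (H1). For $v=\vec1$, (2.2) gives (H2). For $v=\vec1_J$ with $|J|=j$, (3.2) shows that $j$ is an eigenvalue of $\sum_{i\in J}P_i$, which is (H3). □

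### 3.4. The Degree of an Informative Relaxation.

**Theorem 3.5.** *Let $1\le j\le k\le n$, and let $p$ be a $j$-informative $k$-relaxation. Equivalently, let $p$ be hyperbolic with respect to $I$, with $S^n_k\subseteq\Lambda(p)\subseteq S^n_j$. Then*
$$\deg p\ \ge\ n\,L(n-1,k-1,j-1)\ \ge\ k\binom nj\Big/\binom kj .$$
*If $j\ge2$, then $\deg p=k\binom nj/\binom kj$ if and only if $p$ is a scalar multiple of $p_{\mathcal B}$ for a Steiner system $\mathcal B$ of type $S(j,k,n)$.*

*Proof.* Let $r=\binom{n-1}{j-1}/\binom{k-1}{j-1}$, so that $nr=k\binom nj/\binom kj$. By Lemmas 3.2 and 3.4, every vertex $2\mu$ of the weight polytope satisfies
$$\mu_i\ge L(n-1,k-1,j-1)\ge r\qquad\text{for all }i.$$
Since $\deg p=\sum_i\mu_i$, this proves the bound. A Steiner system has $\binom nj/\binom kj$ blocks, so its polynomial attains equality.

Conversely, suppose that $j\ge2$ and $\deg p=nr$. Then every vertex equals $2r\vec1$. The weight polytope is therefore a single point $a$, and $p=p_a$. Lemmas 3.3 and 3.4 give a Steiner system $\mathcal B$ with
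$$p(I-vv^\intercal)=p(I)\prod_{B\in\mathcal B}\Big(1-\sum_{i\in B}v_i^2\Big).$$
Fix $B\in\mathcal B$. The right side vanishes for every unit vector supported on $B$. By Lemma 2.5, $X|_B\succeq0$ for all $X\in\Lambda(p)$.

Let $X_0=I-\frac1k\vec1_B\vec1_B^\intercal$. Its submatrix on $B$ is PSD with a simple zero eigenvalue, and all its other $k\times k$ principal submatrices are positive definite. So any $X$ near $X_0$ with $\det(X|_B)=0$ lies in $S^n_k\subseteq\Lambda(p)$. It cannot be an interior point of $\Lambda(p)$, so $p(X)=0$.

The polynomial $\det(X|_B)$ is irreducible, and $X_0$ is a smooth real point of its zero set. The real zeros near $X_0$ are therefore Zariski dense in that hypersurface, and $\det(X|_B)$ divides $p$. Distinct blocks give distinct irreducible factors, so $p_{\mathcal B}$ divides $p$. The two have the same degree. □

**Remark 3.6.** Let $d(n,k,j)$ be the least degree of a $j$-informative $k$-relaxation, and let $d_0=k\binom nj/\binom kj$. Known covering designs show how little room Theorem 3.5 leaves.

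- For fixed $j$ and $k$, Steiner systems exist for all large $n$ such that $\binom{k-i}{j-i}$ divides $\binom{n-i}{j-i}$ for $0\le i<j$ [10]. For these $n$, we have $d(n,k,j)=d_0$.
- For fixed $j$ and $k$, there are coverings with $(1+o(1))\binom nj/\binom kj$ blocks as $n\to\infty$ [16]. So $d(n,k,j)=(1+o(1))d_0$.
- For all parameters, the greedy covering bound [12] gives $d(n,k,j)\le(1+\ln\binom kj)\,d_0$.

There is also an elementary construction. Split $[n]$ into at most $3jn/k$ groups of size at most $\lfloor k/j\rfloor$, and extend each union of $j$ groups to a block. This gives
$$d(n,k,j)\le(3j)^j\,n^j/k^{j-1}.\tag{3.3}$$
We do not determine $d(n,k,j)$ exactly for all parameters.

## 4. Hidden and Well-Conditioned Instances

### 4.1. Randomly Placed Matrices.

In this section $p$ is any $k$-relaxation, and $D=\deg p$. Fix $s\le n$. Let $\Pi$ be a uniformly random signed $n\times n$ permutation matrix, and let $Z$ consist of its first $s$ columns. For a PSD $s\times s$ matrix $Y$, the matrix $ZYZ^\intercal$ is a randomly placed copy of $Y$.

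We will show that if $D$ is small, then $p$ sees only the small principal submatrices of this copy. The argument combines averaging with Markov's inequality for polynomials, as in the work of Nisan and Szegedy on Boolean functions [13].

For a function $\phi$, let $F_\phi(X)$ be the sum of $\phi$ over the $p$-eigenvalues of $X$. For $W,U\subseteq[s]$, let $Z_W$ consist of the columns of $Z$ indexed by $W$, and set
$$f_\phi(W)=\mathbb E\,F_\phi\big(Z_W\,Y|_W\,Z_W^\intercal\big),\qquad\hat f_\phi(U)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}f_\phi(W).$$
Möbius inversion gives $f_\phi([s])=\sum_U\hat f_\phi(U)$. Let $T_q$ be the Chebyshev polynomial of degree $q$, and put $\phi_q(x)=xT_q(1-2x/k)$.

**Lemma 4.1.** *Suppose $Y$ is PSD with diagonal entries at most $1$. If $|U|=u\ge2$ and $q\geq0$, then*
$$|\hat f_{\phi_q}(U)|\le C_u\,D\,q^{2(u-1)}/n^u,$$
*where $C_u$ depends only on $u$.*

*Proof.* Let $\theta\in\mathbb R^s_{\geq0}$ satisfy $|\theta|:=\sum_a\theta_a\le1$. Form a random $n\times s$ matrix $H$ with independent rows. Each row equals $\vec1_a$ or $-\vec1_a$ with probability $\theta_a/2$ each, and is zero otherwise. Let $X=HYH^\intercal$ and $g(\theta)=\mathbb E\,F_{\phi_q}(X)$.

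The function $F_{\phi_q}(X)$ is a polynomial of degree at most $2q+2$ in the entries of $H$. A monomial with nonzero expectation has degree at least $2$ in each row that it involves, and each such row contributes one factor $\theta_a$. So $g$ is a polynomial of degree at most $q+1$, with $g(0)=0$.

By (2.2), the $p$-eigenvalues of $X$ lie in $[0,k]$, where $|\phi_q(x)|\le x$. Also $\mathbb EX=(\sum_a\theta_aY_{aa})I$. Therefore
$$|g(\theta)|\le\operatorname{tr}_p(\mathbb EX)\le D|\theta|.$$

For nonempty $W\subseteq U$, the polynomial $\tau\mapsto g(\tau\vec1_W/|W|)/\tau$ thus has degree at most $q$ and is bounded by $D$ on $[0,1]$. Markov's inequality states that $\|G'\|_\infty\le2q^2\|G\|_\infty$ on $[0,1]$ when $\deg G\le q$. Applying it $u-1$ times shows that the homogeneous part $g_u$ of degree $u$ satisfies
$$|g_u(\vec1_W)|\le u^u(2q^2)^{u-1}D.$$
The coefficient of $\theta^U=\prod_{a\in U}\theta_a$ in $g$ is $\sum_{W\subseteq U}(-1)^{|U\setminus W|}g_u(\vec1_W)$. Its absolute value is at most $(2u)^u(2q^2)^{u-1}D$.

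We now compute this coefficient directly. An outcome $H$ contributes only if its nonzero columns form a set $W\subseteq U$ and each has exactly one nonzero entry. The outcomes with a given $W$ contribute
$$\frac{n!}{(n-|W|)!}\,f_{\phi_q}(W)\,\theta^W(1-|\theta|)^{n-|W|}$$
to $g$. So the coefficient of $\theta^U$ is $\frac{n!}{(n-u)!}\hat f_{\phi_q}(U)$. The lemma follows, since $n!/(n-u)!\ge(n/u)^u$. □

**Lemma 4.2.** *Let $Y$ be a PSD $s\times s$ matrix and let $1\le j\le s$. Suppose $\gamma>0$ exceeds every eigenvalue of every principal submatrix of $Y$ of size less than $j$. Then*
$$\Pr\big[ZYZ^\intercal\text{ has a $p$-eigenvalue}\ge\gamma\big]\le C\,D\,k^{j-1}/n^j,$$
*where $C$ depends only on $Y$ and $\gamma$.*

*Proof.* Rescaling $Y$ and $\gamma$, we may assume that all $Y_{aa}\le1$. If $j=1$, the probability is at most $\mathbb E\operatorname{tr}_p(ZYZ^\intercal)/\gamma\le sD/(n\gamma)$. So let $j\ge2$.

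Choose $\gamma_0\in(0,\gamma)$ that still exceeds the eigenvalues in the hypothesis. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\gamma_0]$ and $1$ on $[\gamma,\infty)$, and put $\phi(x)=x\chi(x)$. By (2.2), $f_\phi(W)=0$ whenever $|W|<j$. The probability is therefore at most
$$\frac1\gamma f_\phi([s])=\frac1\gamma\sum_{|U|\ge j}\hat f_\phi(U).\tag{4.1}$$

Expand the smooth even periodic function
$$\Psi(\omega)=\chi\big((\sqrt k\sin(\omega/2))^2\big)=\sum_{q\ge0}c_q\cos q\omega .$$
Substituting $x=k\sin^2(\omega/2)$ gives $\phi=\sum_qc_q\phi_q$, uniformly on $[0,k]$.

For fixed $l\ge1$, the chain rule gives $\Psi^{(l)}=O(k^{l/2})$. On $[-\pi,\pi]$, this derivative vanishes unless $|\omega|\le\pi\sqrt{\gamma/k}$. Integrating by parts $l$ times gives $|c_q|=O(k^{(l-1)/2}q^{-l})$ for $q\geq1$. For $2\le u\le s$, use $l=1$ when $q\le\sqrt k$ and $l=2u$ otherwise:
$$\sum_q|c_q|\,q^{2(u-1)}=O\Big(\sum_{1\le q\le\sqrt k}q^{2u-3}+k^{u-1/2}\sum_{q>\sqrt k}q^{-2}\Big)=O(k^{u-1}).$$

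By Lemma 4.1, $|\hat f_\phi(U)|=O(Dk^{u-1}/n^u)$ when $|U|=u$. Since $k\le n$, each of the at most $2^s$ terms in (4.1) is $O(Dk^{j-1}/n^j)$. □

### 4.2. Regression with Irrelevant Features.

Given an instance $(A_0,b_0)$ with $s$ features, we hide it by setting
$$A=\begin{pmatrix}A_0&0\\0&I_{n-s}\end{pmatrix}\Pi^\intercal,\qquad b=\begin{pmatrix}b_0\\0\end{pmatrix}.$$
This does not change any of the sparse losses. Note that $\ell_0(A,b)=\|b\|^2$.

**Theorem 4.3.** *Suppose $A_0$ has $s$ linearly independent columns and $\|A_0\|\le1$. Let $1\le j\le s$ and $\epsilon>0$. There is a constant $C=C(A_0,b_0,\epsilon)$ such that for all $n\ge s$, all $1\le k\le n$, and every $k$-relaxation $p$,*
$$\Pr\big[\eta_p(A,b)<\ell_{j-1}(A,b)-\epsilon\big]\le C\deg(p)\,k^{j-1}/n^j .$$

*Proof.* Let $y=\|b_0\|^2-\ell_{j-1}(A_0,b_0)+\epsilon>0$, and let
$$Y=I-A_0^\intercal A_0+y^{-1}A_0^\intercal b_0b_0^\intercal A_0 .$$
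Then $Y$ is PSD. By (2.1), every $W$ of size less than $j$ satisfies
$$(I-Y)|_W\succeq(\epsilon/y)\,(A_0^\intercal A_0)|_W\succ0.$$
So Lemma 4.2 applies with $\gamma=1$. Outside the event in that lemma,
$$yA^\intercal A-A^\intercal bb^\intercal A=y(I-ZYZ^\intercal)\in\Lambda(p),$$
and hence $\eta_p(A,b)\ge\|b\|^2-y=\ell_{j-1}(A,b)-\epsilon$. □

For $k\ge j$, this threshold is sharp: by (3.3) and Lemma 2.6, degree $O(n^j/k^{j-1})$ suffices to get $\eta_p\le\ell_j$ on every instance.

### 4.3. Approximation Ratios.

**Theorem 4.4.** *Fix $s\ge1$, $\alpha\in(0,1]$ and $\kappa\ge1$, and let $j=\lceil s\kappa\alpha/(1-\alpha+\kappa\alpha)\rceil$. For $s\le k\le n$, consider the $k$-relaxations $p$ such that*
$$\|b\|^2-\eta_p(A,b)\ge\alpha\big(\|b\|^2-\ell_s(A,b)\big)$$
*whenever $A^\intercal A$ is invertible with condition number at most $\kappa$. Their least degree is $\Theta(n^j/k^{j-1})$, with constants depending only on $s$, $\alpha$ and $\kappa$.*

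*Proof.* Let $\gamma=\kappa\alpha/(1-\alpha+\kappa\alpha)$. The function $\psi_\kappa$ is strictly increasing on $[0,1]$, with $\psi_\kappa(\gamma)=\alpha$. Also $(j-1)/s<\gamma\le j/s\le1$.

For the lower bound, Lemma 2.4 shows that $xx^\intercal$ has a $p$-eigenvalue at least $\gamma$ for every unit vector $x$ with $\|x\|_0\le s$. Take $Y=\vec1\vec1^\intercal/s$ in Lemma 4.2. The event there has probability $1$, so $\deg p\ge n^j/(Ck^{j-1})$.

For the upper bound, (3.3) gives a relaxation of the required degree with $\eta_p\le\ell_j$. It remains to show that
$$\|b\|^2-\ell_j(A,b)\ge\psi_\kappa(j/s)\big(\|b\|^2-\ell_s(A,b)\big).$$
We apply the determinantal average of [19] inside an optimal set $S$ of $s$ columns. Let $G=A_S^\intercal A_S$ and $v=A_S^\intercal b$. After scaling $A$, the eigenvalues $g_i$ of $G$ lie in $[1/\kappa,1]$.

Choose a $j$-subset $T\subseteq S$ with probability proportional to $\det(G|_T)$. Let $c^s_j$ denote the sum of the $j\times j$ principal minors, which is invariant under orthogonal changes of basis. By the matrix determinant lemma, the expected variance explained by $T$ is
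$$\frac{c^s_j(G+vv^\intercal)-c^s_j(G)}{c^s_j(G)}=\sum_{i=1}^s\frac{v_i^2}{g_i}\cdot\frac{g_i\,\sigma^{(i)}_{j-1}}{g_i\,\sigma^{(i)}_{j-1}+\sigma^{(i)}_j}.$$
Here the $v_i$ are coordinates in an orthonormal eigenbasis of $G$, and $\sigma_l^{(i)}$ is the $l$th elementary symmetric polynomial in the eigenvalues other than $g_i$.

All eigenvalues are at most $1$, so $j\sigma_j^{(i)}\le(s-j)\sigma_{j-1}^{(i)}$. Since $g_i\ge1/\kappa$, the last fraction is at least $j/(j+\kappa(s-j))=\psi_\kappa(j/s)$. Finally, $\sum_iv_i^2/g_i=\|b\|^2-\ell_s(A,b)$, and some $T$ does at least as well as the average. □

**Remark 4.5.** When $\kappa=1$, the lower bound uses only $A=I$, so it holds even if $p$ is chosen after seeing $A$. With $s=k$ fixed, certifying any fixed fraction greater than $1-1/k$ of the optimal explained variance then takes degree $\Theta(n^k)$. The greedy algorithm of [19] solves these instances exactly. Its adaptive use of degree $k$ polynomials therefore cannot be replaced by any single $k$-relaxation of degree $o(n^k)$.
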